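# Maximal Gauge Symmetry and Its Stability in Causal Transformers with Arbitrary Analytic MLPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing classifications of Transformer symmetries compare exactly equal functions within one parametric family. Trained models agree only approximately, and their MLPs may differ in width and activation. We classify the symmetries of deep causal softmax Transformers on continuous tokens when every tokenwise map is an arbitrary real-analytic function.

Suppose a model satisfies three explicit nondegeneracy conditions, which hold for almost all weights of a standard pre-norm decoder with $d_{\text{model}}\ge d_k+d_v+2$. Then, among all models of no larger total head size, one scalar output at infinitely many lengths determines all its query, key and value maps up to a finite-dimensional group. For $H$ heads with rotary embeddings, and modulo constant score shifts, this group is $(\mathcal C_{\text{RoPE}}\times\mathrm{PGL}(d_v+1))^H\rtimes S_H$. Its projective elements use a key-dependent score bias, and they change the attention weights.

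The classification is stable. Let a second model, of no larger head size and with bounded analytic norms, match the output within $\delta$ on all inputs of one length $n$. If $\varepsilon=n\delta+1/n$ is small, a single gauge transformation aligns all heads of the two models within $O(\varepsilon^\beta)$ on inputs of every length. The constants and the exponent $\beta>0$ are not explicit, but they do not depend on the second model's MLP widths.

## 1 Introduction

When two Transformers behave alike, must they compute alike? Model merging, distillation and circuit analysis all draw on some version of a positive answer. Anonymous (n.d.) approaches the question through the gauge group $((\mathrm{GL}(d_k))^h\times(\mathrm{GL}(d_v))^h)\rtimes S_h$ of an attention layer, and proposes aligning models with similar functions by searching over that group. Konda (2026b) determines the full group of a generic LLaMA-style decoder at any depth.

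These classifications assume exact equality and a fixed formula for the MLP. But a wide MLP can imitate one with a different activation, and it can undo a nonlinear recoding of its input. A statement that survives both approximation and growing width must therefore treat the MLPs as unknown functions. The model then has infinitely many parameters, and it is not clear that its interior remains identifiable.

We show that, for nondegenerate causal models with analytic tokenwise maps, only finitely many parameters per head remain undetermined.

**Our Contributions.** All results concern continuous tokens, a reference model satisfying A1–A3 below, and a competing model of no larger total head size.

1. **The complete gauge group.** We list all symmetries and prove the list maximal at every depth (Theorem 3.3). The competitor needs no nondegeneracy assumption and may arrange its heads in different layers.
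2. **Width-independent stability.** Within a family of bounded analytic norm, approximate agreement at one long length forces Hölder closeness to the gauge orbit at all lengths (Theorem 3.4).
3. **Standard architectures.** A student without key-dependent score biases that matches one logit of a generic standard decoder also matches its attention weights in every layer, and its values up to affine maps (Corollary 4.2).
4. **Interpretation.** We determine the exact ambiguity of attention weights. The effects of attention knockouts have no ambiguity (Section 5).

## 2 Architecture and Mathematical Framework

### 2.1 Free Transformers

At a given position, every hidden state is a function of the input token and of the head outputs received so far. We describe a model directly in these variables. Fix a closed ball $B\subset\mathbb R^d$ of tokens.

**Definition 2.1.** A *free Transformer* $\theta$ has heads $r=1,\dots,H$, divided into ordered layers. Head $r$ has dimensions $d_r,p_r\ge1$, an orthogonal position matrix $R_r\in\mathrm O(d_r)$ and a compact convex set $K_r\subset\mathbb R^{p_r}$. A *record* is a point
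$$t=(x,a_1,\dots,a_H)\in\mathcal K:=B\times K_1\times\dots\times K_H .$$
The *tokenwise maps*
$$q_r,k_r:\mathcal K\to\mathbb R^{d_r},\qquad b_r:\mathcal K\to\mathbb R,\qquad v_r:\mathcal K\to K_r,\qquad \omega:\mathcal K\to\mathbb R$$
are real-analytic near $\mathcal K$. The maps of head $r$ depend only on $x$ and on the $a_s$ of earlier layers. The *size* of $\theta$ is $m(\theta)=\sum_r(d_r+p_r+1)$.

Write $u_r=e^{b_r}(1,v_r)$ and $\pi(z_0,z)=z/z_0$. A *run* is specified by an input $X\in B^n$ and mask weights $w_{r,ij}\ge0$ for $j\le i$, not all zero for any pair $(r,i)$. Its records $t_i=(x_i,(a_{r,i})_r)$ are computed layer by layer from
$$a_{r,i}=\pi\Big(\sum_{j\le i}w_{r,ij}\,e^{\,q_r(t_i)\cdot R_r^{\,j-i}k_r(t_j)}\,u_r(t_j)\Big)=\sum_{j\le i}\alpha_{r,ij}\,v_r(t_j).\tag{1}$$
Here $\alpha_{r,ij}$ are the softmax weights, with key-dependent score bias $b_r(t_j)$. The *ordinary* run has $w\equiv1$, and it defines the output $F_\theta(X)=\omega(t_n)$. Only ordinary runs are observed.

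By a *standard decoder* we mean a causal pre-norm residual network with:

- LayerNorm or RMSNorm with a positive stabilizing constant;
- linear or affine attention projections, with optional RoPE and grouped keys and values;
- plain or gated MLPs with an analytic activation, such as GELU or SiLU;
- one logit, read linearly from a final normalization.

It is a free Transformer with $d=d_{\text{model}}$ and $b_r=0$. Changes of residual coordinates, linear or not, leave its tokenwise maps unchanged.

A *bounded family* is a set of free Transformers with the same layers, dimensions, $R_r$ and $K_r$, whose tokenwise maps extend holomorphically, with a common bound, to a common complex neighborhood of $\mathcal K$. A single model is a bounded family. So is a standard architecture with MLPs $\sum_ic_i\,\mathrm{GELU}(w_i\cdot z+s_i)$ of **any width**, provided that $\sum_i|c_i|$, each $|w_i|+|s_i|$ and all remaining weights have a fixed bound.

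### 2.2 Assumptions for Maximality

Fix a token $x_0\in B$, and let $(x_0,a^0)$ be the record of the one-token input $x_0$. Bars denote restriction to $a=a^0$, so that $\bar q_r(x)=q_r(x,a^0)$. Put $J_r(x)=\nabla_{a_r}\omega(x,a^0)$. Two maps are *affinely equivalent* if one is the other followed by an invertible affine map.

| ID | Mathematical statement | Meaning |
|---|---|---|
| A1 | For each $r$, the entries of $J_r\otimes(1,\bar q_r)$ are linearly independent functions on $B$. | The readout and query use all their dimensions. |
| A2 | For each $r$, no nonzero polynomial of degree at most 3 vanishes on the image of $(\bar k_r,\bar v_r)$. | Keys and values are not tied. |
| A3 | No two of the $\bar q_r$ are affinely equivalent. | Heads have different queries. |

Table 1: Assumptions on the reference model, required for one choice of $x_0$.

## 3 Maximality and Stability of the Gauge Group

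**Definition 3.1 (Gauge transformations).** A *head gauge* is a tuple $g=(A,\kappa,\eta,C)$ with $A\in\mathrm{GL}(d_r)$, $\kappa,\eta\in\mathbb R^{d_r}$ and $C\in\mathrm{GL}(p_r+1)$. It acts by
$$g\cdot(q,k,u)=\big(A^{-\top}(q+\eta),\;Ak+\kappa,\;e^{-\eta\cdot k}Cu\big).\tag{2}$$
These maps form a Lie group. A *gauge transformation* $\gamma$ consists of a dimension-preserving bijection $\sigma$ between two sets of heads and a head gauge $g_r$ for each $r$. It is *compatible* with the position matrices $R_r,R'_s$ if
$$R'_{\sigma r}A_r=A_rR_r,\qquad R'_{\sigma r}\kappa_r=\kappa_r,\qquad R_r\eta_r=\eta_r.\tag{3}$$
It is *admissible* if, in addition, the first coordinate of $C_r(1,a)$ is positive on $K_r$.

Let $\phi_\gamma$ be the map of records that fixes $x$ and sets $a'_{\sigma r}=\pi(C_r(1,a_r))$. For admissible $\gamma$, define the free Transformer $\gamma\cdot\theta$ on $\phi_\gamma(\mathcal K)$ by
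$$(q'_{\sigma r},k'_{\sigma r},u'_{\sigma r})\circ\phi_\gamma=g_r\cdot(q_r,k_r,u_r),\qquad \omega'\circ\phi_\gamma=\omega .$$

**Proposition 3.2 (Sufficiency).** *In every run, the records of $\gamma\cdot\theta$ are $\phi_\gamma(t_i)$. In particular, $F_{\gamma\cdot\theta}=F_\theta$.*

*Proof.* By (2) and (3),
$$e^{\,q_i'\cdot R'^{\,j-i}k_j'}\,u_j'=e^{\,q_i'\cdot\kappa}\;C\;e^{\,q_i\cdot R^{\,j-i}k_j}\,u_j.\tag{4}$$
Sum over $j$, apply $\pi$, and induct on the layers. ∎

**Theorem 3.3 (Global maximality).** *Let $\theta$ satisfy A1–A3, and let $\theta'$ be any free Transformer with $m(\theta')\le m(\theta)$. Suppose $F_\theta=F_{\theta'}$ on $B^n$ for infinitely many $n$. Then, after a shrinking of the sets $K_r,K'_s$ that changes no run, the tokenwise maps of $\theta'$ are those of $\gamma\cdot\theta$ for an admissible $\gamma$.*

If both models satisfy A1–A3, the size condition can be dropped by exchanging their roles.

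A positive scalar $C$ only adds a constant to $b_r$. Modulo scalars, the group for $H$ equal-sized heads without position rotations is
$$G_{\text{free}}=\Big(\big(\mathrm{GL}(d_k)\ltimes\mathbb R^{2d_k}\big)\times\mathrm{PGL}(d_v+1)\Big)^H\rtimes S_H ,$$
acting wherever it is admissible. Standard RoPE fixes no nonzero vector, so $\kappa=\eta=0$. The group then becomes $(\mathcal C_{\text{RoPE}}\times\mathrm{PGL}(d_v+1))^H\rtimes S_H$, where $\mathcal C_{\text{RoPE}}$ is the commutant of the rotation.

**Theorem 3.4 (Width-independent stability).** *Let $\theta$ satisfy A1–A3, and let $\mathcal F$ be a bounded family of size at most $m(\theta)$. There are $\varepsilon_0,M,\beta>0$ and a compact set $\Gamma$ of gauge transformations with the following property. Suppose $\theta'\in\mathcal F$ and, for one length $n$,*
$$\sup_{B^n}|F_\theta-F_{\theta'}|\le\delta,\qquad \varepsilon:=n\delta+1/n\le\varepsilon_0 .$$
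*Then a single compatible $\gamma\in\Gamma$ satisfies*
$$\big|(q'_{\sigma r},k'_{\sigma r},u'_{\sigma r})(t'_i)-g_r\cdot(q_r,k_r,u_r)(t_i)\big|+\big|\omega'(t_i')-\omega(t_i)\big|\le M\varepsilon^\beta\tag{5}$$
*for every head, at every position of every run of every length. Here the two models receive the same input, and corresponding heads receive the same mask.*

*Proof sketch.* After a long prefix, one token influences a later token at order $1/n$. At that order the heads of all layers contribute additively, each through the exponential of a finite-rank kernel. Ax's transcendence theorem separates these contributions although all their factors are unknown functions. A linearization makes the separation quantitative.

This gives one gauge for each prefix, and the main task is to remove the dependence on the prefix. We construct prefixes that hold finitely many records fixed while another record sweeps out an open set. The fixed records force the gauges to agree, so the tokenwise maps agree on that open set. Analyticity spreads the estimate to all runs, one layer at a time. *Full proofs of both theorems are in Appendices A–D.*

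## 4 Standard Architectures

**Proposition 4.1 (Genericity).** *Fix a standard architecture with $d_{\text{model}}\ge d_k+d_v+2$, of any depth and with any number of heads. Outside a closed null set of weights, A1–A3 hold and the image of each $(\bar k_r,\bar v_r)$ has nonempty interior.* Proof in Appendix E.

**Corollary 4.2 (Students recover the teacher's heads).** *In Theorem 3.4, let $\theta$ be generic as in Proposition 4.1, and suppose all members of $\mathcal F$ have $b'_s=0$. Then, uniformly over ordinary runs of all lengths,*
$$\log\alpha'_{\sigma r,ij}=\log\alpha_{r,ij}+O(\varepsilon^\beta),$$
*and $v_r(t_i)$ is within $O(\varepsilon^\beta)$ of an input-independent affine function of $v'_{\sigma r}(t'_i)$. If the stacked value matrix of a layer of $\theta$ is injective, the normalized hidden state entering that layer is likewise within $O(\varepsilon^\beta)$ of an affine function of the values of $\theta'$.* Proof in Appendix E.

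The student may differ from the teacher in activation, normalization and MLP widths.

## 5 Implications for Interpretation and Compression

### 5.1 Attention Weights

Let $(c_0,c)$ be the first row of $C_r$. The first coordinate of (4) gives
$$\alpha'_{\sigma r,ij}=\alpha_{r,ij}\,\frac{c_0+c\cdot v_r(t_j)}{c_0+c\cdot a_{r,i}}.\tag{6}$$
Every affine function that is positive on $K_r$ can occur here. A free Transformer can thus move attention between tokens while preserving its function exactly. Under the hypotheses of Theorem 3.3, (6) is the only way to do so.

### 5.2 Interventions and Circuits

An attention knockout sets some mask weights to zero. Bound (5) covers these runs, although its hypothesis concerns only ordinary ones. Under the hypotheses of Theorem 3.4, every combination of knockouts therefore has the same effect in both models, up to $O(\varepsilon^\beta)$.

In Theorem 3.3, $\phi_\gamma$ acts on each $a_s$ separately. Hence head $r$ reads the output of head $s$ exactly when head $\sigma r$ reads that of head $\sigma s$.

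### 5.3 Compression

If $\mathcal F$ has size strictly less than $m(\theta)$, no gauge transformation exists. Theorem 3.4 then gives an output error of at least $\varepsilon_0/(2n)$ at each length $n\ge2/\varepsilon_0$. Within a bounded family, wider MLPs cannot make up for even one missing head dimension.

## 6 Related Work

Identifiability of analytic feed-forward networks goes back to Sussmann (1992) and Fefferman (1994). For one attention layer, complete groups are given by Tran et al. (2025; 2026). Anonymous (n.d.) also asserts a layerwise product for deep models. That paper motivates our question, but our proofs use none of its claims. Deep single-head stacks are treated by Henry et al. (2025) without softmax and by Konda (2026a) with it.

The closest result is Konda (2026b), which identifies generic LLaMA-style decoders on continuous tokens, and identifies their sublayers against wider decoders of the same type. It assumes exact equality and leaves stability untreated. It does recover individual neurons, which have no counterpart when MLPs are arbitrary functions. That work and the extraction method of Lin et al. (2026) use an expansion at large input norm in which all heads appear in parallel. Our long-prefix expansion plays the same role without using a formula for the tokenwise maps. It draws on the view of a context as a measure (Furuya et al., 2025).

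Roeder et al. (2021) prove linear identifiability of the final representation of a general softmax model. Corollary 4.2 reaches internal layers. Jain and Wallace (2019) and Brunner et al. (2020) exhibit alternative attention weights for individual inputs, whereas (6) concerns whole models. Appending a constant to the values to carry the normalizer is a familiar computational device (Choromanski et al., 2021).

Lemma A.1 rests on Ax (1971) and uses a predimension count in the style of Zilber (2005). Deriving Hölder stability from an injective linearization and a priori bounds is a standard strategy in inverse problems (Stefanov and Uhlmann, 2009).

## 7 Discussion and Future Directions

The constants in Theorem 3.4 come from compactness. They depend on the reference model and on the bounds of the family, and we do not estimate their dependence on depth. The hypothesis is a uniform bound over continuous tokens, which is stronger than a small average error on text. We do not treat finite vocabularies, unmasked attention, ReLU or hard expert routing. A larger competitor can contain idle or duplicated heads, and classifying such competitors would require more than a group action.

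## 8 Conclusion

Making the MLPs of a nondegenerate causal Transformer arbitrary analytic functions adds only translations and projective maps to the gauge group of each head. Among models of no larger head size, the function determines the tokenwise maps up to this group. Within a bounded family it does so with a Hölder bound that is independent of MLP width.

## References

Anonymous. Maximal gauge symmetry in Transformer architectures. ICLR submission, n.d.

J. Ax. On Schanuel's conjectures. *Annals of Mathematics*, 93:252–268, 1971.

G. Brunner et al. On identifiability in Transformers. *ICLR*, 2020.

K. Choromanski et al. Rethinking attention with Performers. *ICLR*, 2021.

C. Fefferman. Reconstructing a neural net from its output. *Revista Matemática Iberoamericana*, 10, 1994.

T. Furuya, M. de Hoop, and G. Peyré. Transformers are universal in-context learners. *ICLR*, 2025.

N. Henry, G. Marchetti, and K. Kohn. Geometry of lightning self-attention: Identifiability and dimension. *ICLR*, 2025.

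S. Jain and B. Wallace. Attention is not explanation. *NAACL*, 2019.

P. V. Konda. The identifiability and observability of deep normalized attention. arXiv:2610.09620, 2026a.

P. V. Konda. Identifiability of LLaMA-style decoders. arXiv:2612.02679, 2026b.

X. Lin et al. Extracting parameters from deep Transformers. arXiv:2612.10685, 2026.

G. Roeder, L. Metz, and D. Kingma. On linear identifiability of learned representations. *ICML*, 2021.

P. Stefanov and G. Uhlmann. Linearizing non-linear inverse problems and an application to inverse backscattering. *Journal of Functional Analysis*, 256, 2009.

H. Sussmann. Uniqueness of the weights for minimal feedforward nets with a given input-output map. *Neural Networks*, 5, 1992.

V.-H. Tran et al. Equivariant neural functional networks for Transformers. *ICLR*, 2025.

V.-H. Tran et al. Functional equivalence in attention: A comprehensive study with applications to linear mode connectivity. arXiv:2606.17830, 2026.

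B. Zilber. Pseudo-exponentiation on algebraically closed fields of characteristic zero. *Annals of Pure and Applied Logic*, 132, 2005.

## A Analytic Tools

A function on a product of two balls has *finite rank* if it is a finite sum of products $f(x)h(y)$ of analytic functions. Its *rank* is the least number of terms. It is *additive* if it has the form $f(x)+h(y)$.

We use the following theorem of Ax (1971). *If $\varphi_1,\dots,\varphi_c$, with $c\ge1$, are analytic on a ball and linearly independent over $\mathbb Q$ modulo constants, then $\mathbb R(\varphi_1,\dots,\varphi_c,e^{\varphi_1},\dots,e^{\varphi_c})$ has transcendence degree at least $c+1$ over $\mathbb R$.*

**Lemma A.1 (Separation).** *Let $P_r,S_r$ be finitely many functions of finite rank, with no difference $S_r-S_s$ additive for $r\ne s$. If $\sum_rP_re^{S_r}=0$, then every $P_r=0$.*

*Proof.* Suppose $P_1\ne0$. Let $\mathbb K$ be the field generated over $\mathbb R$ by the finitely many $x$-factors of the $P_r$ and $S_r$. We will choose points $y_1,y_2,\dots$. Let $\Lambda_\nu\subset\mathbb K$ be the $\mathbb Q$-span of the real constants and the functions $S_r(\cdot,y_\mu)$ with $\mu\le\nu$. Put
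$$\mathbb K_\nu=\mathbb K(e^\varphi:\varphi\in\Lambda_\nu),\qquad D_\nu=\operatorname{trdeg}_{\mathbb R}\mathbb K_\nu-\dim_{\mathbb Q}(\Lambda_\nu/\mathbb R).$$
Then $D_0$ is finite, and $D_\nu\ge0$ by Ax's theorem.

For $r\ne s$, the class of $(S_r-S_s)(\cdot,y)$ modulo constants is a nonconstant analytic function of $y$ with values in a finite-dimensional space. For almost every $y$ it avoids the countable set $\Lambda_{\nu-1}/\mathbb R$. So we can choose $y_\nu$ such that $P_1(\cdot,y_\nu)\ne0$ and the $S_r(\cdot,y_\nu)$ are distinct modulo $\Lambda_{\nu-1}$.

Let $\varphi_1,\dots,\varphi_c$ represent a $\mathbb Z$-basis of the subgroup that these functions generate in $\Lambda_\nu/\Lambda_{\nu-1}$. Then $c=\dim_{\mathbb Q}(\Lambda_\nu/\Lambda_{\nu-1})$, and $\mathbb K_\nu$ is algebraic over $\mathbb K_{\nu-1}(e^{\varphi_1},\dots,e^{\varphi_c})$. The identity at $y_\nu$ is a nonzero Laurent polynomial relation among the $e^{\varphi_i}$ over $\mathbb K_{\nu-1}$. Hence $D_\nu\le D_{\nu-1}-1$ for every $\nu$, which is impossible. ∎

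**Lemma A.2 (Propagation).** *Let $K\subset\mathbb R^N$ be compact and convex, let $O\subset K$ be a ball, and let $\mathcal U$ be a complex neighborhood of $K$. There is $\beta\in(0,1]$ such that $\sup_K|f|\le(\sup_O|f|)^\beta(\sup_{\mathcal U}|f|)^{1-\beta}$ for all bounded holomorphic $f$ on $\mathcal U$.*

*Proof.* Apply the classical two-constants theorem on the complex line through the center of $O$ and a point of $K$. The length of the segment, the length of its part in $O$ and the width of its complex neighborhood are controlled uniformly. ∎

We also use two elementary facts.

**(F1)** Suppose $q$ and $k$ affinely span $\mathbb R^c$. Then the doubly centered kernel $(q(x)-q(x_*))\cdot(k(y)-k(y_*))$ has rank $c$. Any two factorizations of minimal length differ by an invertible matrix, and double centering annihilates exactly the additive functions. Consequently, if all $q_r,k_r$ affinely span and no two $q_r$ are affinely equivalent, then $0$ and the kernels $q_r(x)\cdot k_r(y)$ are pairwise distinct modulo additive functions.

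**(F2)** For finitely many analytic functions $f_i(x,y)$, one of two things happens. Either the $f_i(x,\cdot)$ are independent for all $x$ in a dense open set, or on some ball they satisfy a nontrivial relation with coefficients analytic in $x$. Indeed, their Gram matrix is analytic in $x$. If its determinant vanishes identically, take an analytic kernel vector on a ball where its rank is constant.

## B Rigidity of Response Kernels

A *datum* is a pair of analytic maps $\xi=(q_r,\lambda_r)_r$ and $\zeta=(k_r,u_r)_r$ on $B$, where $q_r,k_r$ take values in $\mathbb R^{d_r}$ and $\lambda_r,u_r$ in $\mathbb R^{p_r+1}$. Its size is $\sum_r(d_r+p_r+1)$, and its *kernel* is
$$\Phi(x,y)=\sum_r\big(\lambda_r(x)\cdot u_r(y)\big)\,e^{\,q_r(x)\cdot k_r(y)}.\tag{7}$$
Extend (2) by $\lambda'=e^{-q'\cdot\kappa}C^{-\top}\lambda$. Every gauge transformation then preserves $\Phi$. Compatibility plays no role in this appendix. The infinitesimal action is
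$$\dot k=\dot Ak+\dot\kappa,\quad \dot u=\dot Cu-(\dot\eta\cdot k)u,\quad \dot q=-\dot A^\top q+\dot\eta,\quad \dot\lambda=-(q\cdot\dot\kappa)\lambda-\dot C^\top\lambda.\tag{8}$$

A datum is *rigid* if:

- **(K1)** for each $r$, the entries of $\lambda_r\otimes(1,q_r)$ are independent;
- **(K2)** for each $r$, $u_{r,0}>0$ and $(k_r,\pi(u_r))$ satisfies no nonzero polynomial of degree at most 3;
- **(K3)** no two $q_r$ are affinely equivalent.

Rigidity is witnessed by nonzero determinants of finitely many point values, so it is an open condition. A set of data is *bounded* if its members share their dimensions and extend holomorphically, with a common bound, to a common neighborhood of $B$. By Montel's theorem, a bounded set has compact closure in the sup norm on $B$.

**Lemma B.1 (Either half determines the gauge).** *For a rigid datum, $\gamma\mapsto\gamma\cdot\xi$ is an injective immersion. Under (K2) alone, so is $g\mapsto g\cdot(k_r,u_r)$.*

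*Proof.* If $g$ fixes $(k,u)$, then $A=I$, $\kappa=0$ and $Cu=e^{\eta\cdot k}u$. A matrix has finitely many eigenvalues, so $\eta\cdot k$ is constant. Thus $\eta=0$ and $C=I$. If $\gamma$ fixes $\xi$, then (K3) makes its permutation trivial, and the same argument applies to $(q,\lambda)$. The differentials are injective by (8), (K1) and (K2). ∎

On compact sets of gauges and of rigid data, these maps therefore have uniformly Lipschitz inverses.

**Lemma B.2 (Exact uniqueness).** *Let $(\xi,\zeta)$ be rigid, and let $(\xi',\zeta')$ have no larger size. If $\Phi-\Phi'$ is independent of $y$, the two data differ by a gauge transformation.*

*Proof.* Write $P_r=\lambda_r\cdot u_r$ and $S_r=q_r\cdot k_r$. Let $I_r$ be the set of primed heads $s$ for which $S'_s-S_r$ is additive. By (F1) these sets are disjoint and no $S_r$ is additive. Grouping terms and applying Lemma A.1 gives
$$P_r=\sum_{s\in I_r}P'_s\,e^{S'_s-S_r}.$$
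The left side has rank $p_r+1$, and the term of $s$ has rank at most $p'_s+1$. By (F1), also $d'_s\ge d_r$ for $s\in I_r$. The size bound now forces each $I_r$ to consist of one head with the same dimensions as $r$, and leaves no further primed heads.

By (F1), $k'=Ak+\kappa$ and $q'=A^{-\top}(q+\eta)$ for each matched pair. The displayed identity becomes
$$\lambda\cdot u=(e^{q'\cdot\kappa}\lambda')\cdot(e^{\eta\cdot k}u').$$
Both factorizations have minimal length, which supplies $C$. ∎

**Lemma B.3 (Infinitesimal uniqueness).** *Let $(\xi,\zeta)$ be rigid. Suppose $\dot\xi(x)$, $\dot f(x)$ and $\dot\zeta(y)$ are analytic on balls in $B$ and satisfy*
$$\sum_re^{q_r\cdot k_r}\Big[\dot\lambda_r\cdot u_r+\lambda_r\cdot\dot u_r+(\lambda_r\cdot u_r)(\dot q_r\cdot k_r+q_r\cdot\dot k_r)\Big]=\dot f.\tag{9}$$
*Then $\dot f=0$, and $(\dot\xi,\dot\zeta)$ has the form (8) in each head.*

*Proof.* By (F1) and Lemma A.1, $\dot f$ and each bracket vanish. Fix a head, and put $v=\pi(u)$ and $W=\operatorname{span}\{u_a,u_ak_b\}$.

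Reduce the bracket modulo $W$ in the variable $y$. By (K1), every $u_a\dot k_b$ lies in $W$. After division by $u_0$, the cases $a=0,1$ give
$$\dot k_b=Q(k,v),\qquad v_1\dot k_b=Q_1(k,v),$$
where $Q,Q_1$ are polynomials of degree at most one in each of $k$ and $v$. By (K2), $v_1Q=Q_1$ as polynomials, so $Q$ does not involve $v$. Thus $\dot k$ is affine in $k$. Subtracting a solution of the form (8), we may assume $\dot k=0$.

Next reduce modulo $\operatorname{span}\{\lambda_a\}$ in the variable $x$. The functions $u_a,u_ak_b$ are independent, so $\dot q_b\lambda=M_b\lambda$ for constant matrices $M_b$. Hence $\dot q_b$ is an eigenvalue of $M_b$ wherever $\lambda\ne0$, and is constant. Subtracting again, we may assume $\dot q=0$.

What remains is $\dot\lambda\cdot u+\lambda\cdot\dot u=0$. This gives $\dot u=\dot Cu$ and $\dot\lambda=-\dot C^\top\lambda$. ∎

**Proposition B.4 (Stable uniqueness).** *Let $\mathcal D$ be a bounded set whose closure consists of rigid data, and let $\mathcal D'$ be a bounded set of no larger size. There are $\varepsilon_0,M,\beta>0$ and a compact set $\Gamma$ of gauges with the following property. If members of $\mathcal D$ and $\mathcal D'$ satisfy*
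$$|\Phi(x,y)-\Phi'(x,y)-f(x)|\le\varepsilon\le\varepsilon_0\quad\text{on }B\times B$$
*for some function $f$, then $|(\xi',\zeta')-\gamma\cdot(\xi,\zeta)|\le M\varepsilon^\beta$ on $B$ for some $\gamma\in\Gamma$.*

*Proof.* **Reduction to sequences.** It suffices to take any sequence of pairs with $\varepsilon_\nu\to0$ and find a subsequence, convergent gauges and an exponent $\beta>0$ with error $O(\varepsilon_\nu^\beta)$. Indeed, if the proposition failed, we could let the $\nu$th pair violate it with $\varepsilon_0=\beta=1/\nu$, $M=\nu$ and $\Gamma$ the $\nu$th set of a compact exhaustion.

Pass to a subsequence along which both data converge, and apply Lemma B.2 to the limits. After a fixed gauge transformation of the primed data, both sequences have the same rigid limit $(\xi,\zeta)$.

**Finitely many test points.** Write the left side of (9) as $\Phi_\xi(x,y)\cdot\dot\xi(x)+\Phi_\zeta(x,y)\cdot\dot\zeta(y)$. For $x$ in a dense open set, the entries of $\Phi_\xi(x,\cdot)$ and the constant $1$ are independent. Otherwise (F2) would give a nonzero solution of (9) with $\dot\zeta=0$, contrary to Lemmas B.3 and B.1. Likewise, the entries of $\Phi_\zeta(\cdot,y)$ are independent for $y$ in a dense open set.

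Choose closed balls $U$ and $V$ in these two sets. By analyticity and compactness, there are finite sets $U_0\subset U$ and $V_0\subset V$ such that the first independence holds on $V_0$ for every $x\in U$, and the second holds on $U_0$ for every $y\in V$.

**A linear bound on $U$ and $V$.** Choose $\gamma_\nu$ in a fixed compact neighborhood of the identity to minimize the sup norm $\mu_\nu$ of
$$\gamma_\nu\cdot(\xi'_\nu,\zeta'_\nu)-(\xi_\nu,\zeta_\nu),$$
with the first half measured on $U$ and the second on $V$. Then $\mu_\nu\to0$, and $\gamma_\nu\to\mathrm{id}$ by Lemma B.1.

Suppose $\varepsilon_\nu/\mu_\nu\to0$ along a subsequence. Divide the displayed difference by $\mu_\nu$ to obtain $(\dot\xi_\nu,\dot\zeta_\nu)$, of norm one. By Taylor's theorem it solves (9) on $U\times V$, for some $\dot f_\nu$, with uniform error $o(1)$.

Pass to a subsequence along which $\dot\zeta_\nu$ converges on $V_0$. Solving the equations with $y\in V_0$ by a left inverse shows that $\dot\xi_\nu$ and $\dot f_\nu$ converge uniformly on $U$ to analytic functions. The equations with $x\in U_0$ then give the same conclusion for $\dot\zeta_\nu$ on $V$.

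By Lemma B.3, the limit is the action of an infinitesimal gauge $\mathfrak a$. Replacing $\gamma_\nu$ by $\exp(-\mu_\nu\mathfrak a)\gamma_\nu$ reduces the norm to $o(\mu_\nu)$, contradicting minimality. Thus $\mu_\nu=O(\varepsilon_\nu)$. Lemma A.2 gives the bound $O(\varepsilon_\nu^\beta)$ on $B$, and applying $\gamma_\nu^{-1}$ finishes the proof. ∎

## C Long Prefixes

### C.1 The Response of a Deep Model

Let $Y\in B^{n-3}$ have ordinary records $t_1,\dots,t_{n-3}$. For $\Delta\in\{0,1,2\}$, put
$$N_r^\Delta(q)=\frac1n\sum_{j\le n-3}e^{\,q\cdot R_r^{\,j-n+\Delta}k_r(t_j)}u_r(t_j).$$
For a token $x$ and small vectors $z_r$, solve layer by layer for $t=(x,a)$:
$$a_r=\pi\big(N_r^\Delta(q_r(t))+z_r\big).\tag{10}$$
The solution at $z=0$ is the *probe record* $t^\Delta(x;Y)$. It is a record of a run, namely one in which position $n-\Delta$ holds $x$ and attends only to $Y$.

For $\Delta=0$, let $\lambda_r(x)$ be the gradient of $\omega(t)$ in $z_r$ at $z=0$. For $\Delta=1,2$, define the datum $(\xi,\zeta^\Delta)$ by
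$$\xi(x)=\big(q_r(t^0(x;Y)),\ \lambda_r(x)\big)_r,\qquad \zeta^\Delta(y)=\big(R_r^{-\Delta}k_r(t^\Delta(y;Y)),\ u_r(t^\Delta(y;Y))\big)_r ,$$
and call its kernel $\Phi^\Delta$.

**Lemma C.1 (Response).** *As the model ranges over a bounded family and $Y$ over all prefixes, these data form a bounded set. Uniformly as $n\to\infty$,*
$$F_\theta(Y,y_2,y_1,x)=f_Y(x)+\tfrac1n\big(\Phi^1(x,y_1)+\Phi^2(x,y_2)\big)+O(n^{-2}),\tag{11}$$
*where $f_Y$ does not depend on $y_1,y_2$.*

*Proof.* The $R_r$ are orthogonal, so the entire functions $N_r^\Delta$ are uniformly bounded on bounded sets. Their first coordinates are uniformly bounded below on bounded real sets. By induction on the layers, the solution of (10) is holomorphic and uniformly bounded for $(x,z)$ in a fixed complex neighborhood of $B\times\{0\}$. This proves the first claim.

In the ordinary run, the last three records solve (10) with $z=O(1/n)$. They are therefore within $O(1/n)$ of the probe records. At the last position,
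$$z_r=\frac1n\sum_{\Delta=0}^2e^{\,q_r(t_n)\cdot R_r^{-\Delta}k_r(t_{n-\Delta})}u_r(t_{n-\Delta}).$$
Substituting the probe records changes this by $O(n^{-2})$. Expand $\omega$ to first order in $z$, and absorb the term $\Delta=0$ into $f_Y$. ∎

### C.2 Steering the Records

**Lemma C.2 (Steering).** *Let $\theta$ satisfy A1–A3. For $\Delta=0,1,2$ there are finite sets $P_\Delta\subset B$ and open balls $O_\Delta\subset\mathcal K$, and for all large $n$ there is a nonempty set $\mathcal Y_n\subset B^{n-3}$, such that:*

*(a) The closure of the set of data $(\xi,\zeta^\Delta)$, for $\Delta=1,2$ and $Y\in\bigcup_n\mathcal Y_n$, consists of rigid data.*

*(b) For $x\in P_\Delta$, the record $t^\Delta(x;Y)$ is independent of $n$ and of $Y\in\mathcal Y_n$. Call these records pinned. On the pinned records with $\Delta=0$, each $q_r$ affinely spans and no two $q_r$ are affinely equivalent. On those with $\Delta=1$, each $u_r$ spans.*

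*(c) Every point of $O_\Delta$ equals $t^\Delta(x;Y)$ for some $x\in B$ and $Y\in\mathcal Y_n$.*

*Proof.* The powers of $R_r$ equidistribute in the compact group they generate. Hence
$$Z_r(x)=\lim_{n\to\infty}\frac1n\sum_{j=1}^ne^{\,\bar q_r(x)\cdot R_r^{-j}\bar k_r(x_0)+\bar b_r(x_0)}$$
exists uniformly, and is positive and analytic. Put
$$\psi_r^\Delta(x,y)=Z_r(x)^{-1}\,e^{\,\bar q_r(x)\cdot R_r^\Delta\bar k_r(y)+\bar b_r(y)}\,\big(\bar v_r(y)-a_r^0\big).$$

**Step 1: Independent effects.** Fix $\Delta$ and any finite independent list of analytic functions of $y$. For $x$ in a dense open set, the list stays independent when we append the entries of all the $\psi_r^\Delta(x,\cdot)$. Otherwise (F2) gives coefficients $c_r(x)$, not all zero, for which $\sum_rc_r(x)\cdot\psi_r^\Delta(x,y)$ has finite rank. By (F1) and Lemma A.1, each $c_r(x)\cdot(\bar v_r(y)-a_r^0)$ then vanishes, contradicting A2.

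Start from the constant function $1$ and append points one at a time. We obtain finite sets $P_\Delta$ and one further interior point $x_\Delta$ for each $\Delta$, such that $1$ and the entries of
$$\psi(y)=\big(\psi_r^\Delta(x,y)\big)_{r,\ \Delta,\ x\in P_\Delta\cup\{x_\Delta\}}\in\mathbb R^E$$
are independent. Each point can be chosen in a dense set. By A1–A3 we can therefore also arrange that the records $(x,a^0)$, $x\in P_\Delta$, have the spanning and inequivalence properties in (b).

The partial derivatives of $\psi$, taken over all points, span $\mathbb R^E$. So
$$\Psi(\mathbf y)=\sum_{c=1}^E\psi(y_c),\qquad \mathbf y=(y_1,\dots,y_E),$$
is a submersion on a dense open subset of $B^E$.

Let $h_r(x)=J_r(x)\cdot\sum_c\psi_r^0(x,y_c)$. We claim that, for $\mathbf y$ in a dense open set and each $r$,
$$\text{the entries of }(h_r,J_r)\otimes(1,\bar q_r)\text{ are independent.}\tag{12}$$
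If not, fix $y_2,\dots,y_E$ and use (F2) to get a relation with coefficients analytic in $y_1$. By A1, the total coefficient $L(x,y_1)$ of $h_r$ is a nonzero function of finite rank. Then $L\,J_r\cdot\psi_r^0(x,y_1)$ has finite rank, contrary to Lemma A.1.

Fix an interior point $\mathbf y^*$ at which $\Psi$ is a submersion and (12) holds. Choose a continuous right inverse of $\Psi$ on a closed ball $D$ of radius $2\mu$ about $\Psi(\mathbf y^*)$. Take $\mu$ so small that (12) holds on its compact image $\mathcal V$.

**Step 2: The prefixes.** Fix $\tau>0$. Return times of a rotation of a compact group have bounded gaps. So the integers $i$ with $\max_r\|R_r^i-I\|\le\tau$ have gaps at most some $\ell=\ell(\tau)$.

For small $\rho>0$, take the last $E\lfloor\rho n\rfloor$ positions $j\le n-3$ for which $j-n$ is such an integer. Define $Y(\mathbf y)$ by placing each $y_c$ at $\lfloor\rho n\rfloor$ of these positions and $x_0$ at every other position. For large $n$, the planted tokens lie in a tail of length $O(\ell\rho n)$.

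Before the tail, every record is $(x_0,a^0)$ and every value of head $r$ is $a_r^0$. Scores are bounded, so the tail always receives total attention $O(\ell\rho)$. All head outputs in the tail and at the probes are therefore $a^0+O(\ell\rho)$. In particular, the copies of $x_0$ in the tail contribute only $O(\ell^2\rho^2)$ to $a_r-a_r^0$. The head outputs of a probe record consequently satisfy
$$\frac{a_r^\Delta(x;Y(\mathbf y))-a_r^0}{\rho}=\sum_{c=1}^E\psi_r^\Delta(x,y_c)+O(\tau+\ell^2\rho)+o(1)\qquad(n\to\infty),\tag{13}$$
uniformly in $x$ and $\mathbf y$. Choosing $\tau$ small, then $\rho$ small, then $n$ large makes the error as small as we wish. After this choice, $\tau$ and $\rho$ stay fixed.

**Step 3: Rigidity.** Let $\mathbf y\in\mathcal V$. The probe records are uniformly close to $(x,a^0)$. So A2 and A3 give (K2) and (K3), with witnessing determinants bounded away from zero.

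Let $T_r(x)$ be the total derivative of $\omega$ in $a_r$ in (10), for $\Delta=0$ and $z=0$, including the effect on later heads. The derivative of $\pi\circ N_s^0$ is an attention-weighted covariance of values and rotated keys, so it is $O(\ell\rho)$. Hence $T_r=J_r+O(\ell\rho)$. The chain rule gives
$$\lambda_r=(N_r^0)_0^{-1}\,\big(-T_r\cdot a_r,\ T_r\big),$$
where $(N_r^0)_0$ is the first coordinate of $N_r^0(q_r)$. This scalar is uniformly bounded above and below. Up to it and a fixed invertible matrix, $\lambda_r$ equals $(T_r\cdot(a_r-a_r^0)/\rho,\ T_r)$. By (13), this is uniformly close to $(h_r,J_r)$. So (12) gives (K1), again with determinants bounded away from zero. This proves (a) for all prefixes $Y(\mathbf y)$ with $\mathbf y\in\mathcal V$.

**Step 4: Pinning.** List the left sides of (13) over $r$, $\Delta$ and $x\in P_\Delta\cup\{x_\Delta\}$. This is a continuous function of $\mathbf y$ within distance $\mu$ of $\Psi$. It remains so when the $x_\Delta$ move in small fixed balls. Its composition with the right inverse is within $\mu$ of the identity on $D$. By Brouwer's theorem, the composition covers the concentric ball of radius $\mu$.

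Let $\mathcal Y_n$ consist of the $Y(\mathbf y)$, $\mathbf y\in\mathcal V$, for which the coordinates indexed by the sets $P_\Delta$ equal those of $\Psi(\mathbf y^*)$. The corresponding records are fixed and lie within $O(\rho)$ of $(x,a^0)$, which gives (b). The point $x_\Delta$ and its head outputs can be prescribed independently in fixed balls, which gives (c). ∎

## D Proofs of Theorems 3.3 and 3.4

Take a sequence $\theta'_\nu\in\mathcal F$ with lengths $n_\nu$ and errors $\varepsilon_\nu\to0$. As in Proposition B.4, it suffices to prove (5) along a subsequence, with convergent compatible gauges and some positive exponent. We suppress $\nu$. The symbol $\approx$ means equality up to $O(\varepsilon_\nu^\beta)$ for some $\beta>0$, uniformly in all other variables. The exponent will decrease finitely many times.

**A gauge for each prefix.** Let $Y\in\mathcal Y_n$. Apply (11) to both models, holding one of $y_1,y_2$ fixed. For $\Delta=1,2$, the two kernels differ by a function of $x$ plus $O(n\delta+1/n)$.

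By Lemma C.2(a), Proposition B.4 applies. It gives a gauge for each $\Delta$, in a fixed compact set. Both gauges approximately carry $\xi$ to $\xi'$, so by Lemma B.1 one gauge $\gamma(Y)$ serves for both:
$$(\xi',\zeta'^{\Delta})\approx\gamma(Y)\cdot(\xi,\zeta^\Delta)\quad\text{on }B,\qquad\Delta=1,2.\tag{14}$$
For each $\nu$, select one $Y^*\in\mathcal Y_n$ and put $\gamma=\gamma(Y^*)$. Pass to a subsequence and relabel the primed heads, so that $\sigma$ is the identity and $\gamma\to\gamma^\infty$.

**The induction.** We show, by induction on the layers **of $\theta'$**, that each $g_r$ can be changed by an amount $\approx0$ so that it is compatible and
$$(q_r',k_r',u_r')(t_i')\approx g_r\cdot(q_r,k_r,u_r)(t_i)\quad\text{in every run.}\tag{15}$$

Suppose this holds for all heads $s$ in the earlier layers of $\theta'$. For such a head, (4) holds with $\approx$, uniformly in $j-i$, because the position matrices are orthogonal and (3) is exact. The first coordinate of each term is bounded below. Averaging with any mask gives
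$$a'_{s,i}\approx\pi\big(C_s(1,a_{s,i})\big)\quad\text{in every run.}\tag{16}$$

For these heads, define
$$K_s^*=\big\{a\in K_s:\ C_s^\infty(1,a)=c\,(1,a')\text{ for some }c\ge0,\ a'\in K_s'\big\}.$$
This set is compact and convex, and $c>0$ on it because $C_s^\infty$ is invertible. Fixing a run and letting $\nu\to\infty$ in (15) shows that $K_s^*$ contains every value of head $s$ in that run. By convexity it contains every output of that head.

Let $\mathcal K^*$ be $\mathcal K$ with these $K_s$ replaced by $K_s^*$. It contains the records of all runs. In particular it contains the balls $O_\Delta$. It also contains each record $(x,a^0)$, which occurs when $x$ attends only to an initial token $x_0$.

Now let $r$ be a head in the next layer of $\theta'$. Substitute $a_s'=\pi(C_s(1,a_s))$ into its maps to obtain functions $\tilde q,\tilde k,\tilde u$ of the unprimed record. For large $\nu$, they are holomorphic and uniformly bounded on a fixed complex neighborhood of $\mathcal K^*$. By (16),
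$$(q'_r,k'_r,u'_r)(t_i')\approx(\tilde q,\tilde k,\tilde u)(t_i)\quad\text{in every run.}\tag{17}$$

**The gauge does not depend on the prefix.** Take any $Y\in\mathcal Y_n$. Suppose $\gamma(Y)$ sends head $\hat r$ to the primed head $r$, with head gauge $\hat g$. Apply (14) and (17) to both $Y$ and $Y^*$. On the pinned records with $\Delta=0$, this gives
$$\hat A^{-\top}(q_{\hat r}+\hat\eta)\approx\tilde q\approx A_r^{-\top}(q_r+\eta_r).$$
The gauges lie in a compact set. So for large $\nu$, Lemma C.2(b) gives $\hat r=r$, $\hat A\approx A_r$ and $\hat\eta\approx\eta_r$. The same comparison on the pinned records with $\Delta=1$ gives $\hat\kappa\approx\kappa_r$. Since $u_r$ spans on those records, it also gives $\hat C\approx C_r$. Thus $\hat g\approx g_r$, uniformly in $Y$.

**Identification of the maps.** Let $\varrho=(R_r,0,0,I)$ and $\varrho'=(R'_r,0,0,I)$, regarded as head gauges. By (14), (17) and Lemma C.2(c),
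$$\tilde q\approx A_r^{-\top}(q_r+\eta_r)\ \text{ on }O_0,\qquad (\tilde k,\tilde u)\approx\big(\varrho'^{\,\Delta}g_r\varrho^{-\Delta}\big)\cdot(k_r,u_r)\ \text{ on }O_\Delta\quad(\Delta=1,2).$$
Lemma A.2 extends all three estimates to $\mathcal K^*$.

Compare $\Delta=1$ with $\Delta=2$ on the records $(x,a^0)$. By A2 and Lemma B.1, we get $\varrho'g_r\approx g_r\varrho$. This says that the equations (3) hold with $\approx$. They are fixed linear equations in $(A_r,\kappa_r,\eta_r)$, so an orthogonal projection makes them exact while changing $g_r$ by $\approx0$. After that change $\varrho'g_r=g_r\varrho$, and hence
$$(\tilde q,\tilde k,\tilde u)\approx g_r\cdot(q_r,k_r,u_r)\quad\text{on }\mathcal K^*.\tag{18}$$
Together with (17), this proves (15) for head $r$ and completes the induction.

**The readout.** Now let $\mathcal K^*=B\times\prod_rK_r^*$. In either model, the ordinary output on $(Y,y_2,y_1,x)$ is within $O(1/n)$ of the readout of the probe record $t^0(x;Y)$. By (16) and Lemma C.2(c), $\omega'\circ\phi_\gamma\approx\omega$ on $O_0$. Lemma A.2 extends this to $\mathcal K^*$, and (16) transfers it to every run. This proves Theorem 3.4.

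**The exact case.** Under the hypotheses of Theorem 3.3, take the constant sequence $\theta'_\nu=\theta'$, with $\delta_\nu=0$ and $n_\nu\to\infty$. In the limit, (18) and the readout relation become identities on $\mathcal K^*$ with the compatible gauge $\gamma^\infty$. The identity for $u_r$ shows that $v_r(\mathcal K^*)\subset K_r^*$. So $\theta$ restricts to $\mathcal K^*$, where $\gamma^\infty$ is admissible. The model $\theta'$ restricts to $\phi_{\gamma^\infty}(\mathcal K^*)$, where its tokenwise maps are those of $\gamma^\infty\cdot\theta$. This proves Theorem 3.3. ∎

## E Proofs for Standard Architectures

**Proof of Proposition 4.1.** There are finitely many conditions, each involving one head or one pair of heads. Each follows from the nonvanishing of a determinant of point values or derivatives, and this determinant is analytic in the weights. It suffices to give one witness for each condition.

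In all witnesses, set the biases and the MLP output matrices to zero and the normalization gains to one. Choose orthonormal vectors $e_0,\dots,e_{d_v+d_k}$ orthogonal to the all-ones vector. Let $s(x)>0$ be the denominator of the normalization, and put
$$\hat x_i=e_i\cdot\mathrm{Norm}(x)=(e_i\cdot x)/s(x).$$
The stabilizing constant is positive, so $x\mapsto(\hat x_i)_i$ is a submersion at $0$. By analyticity it is a submersion on a dense open set. In particular, the $\hat x_i$ are algebraically independent on $B$.

*A1.* Set all value matrices to zero, so that $a^0=0$. Let the readout vector be $e_0$, let head $r$ write along $e_1,\dots,e_{d_v}$, and take $\bar q_r=(\hat x_{d_v+1},\dots,\hat x_{d_v+d_k})$. Then $J_{r,c}=-\hat x_0\hat x_c/(d\,s(x))$. The entries of $J_r\otimes(1,\bar q_r)$ are distinct monomials times a common nonzero factor.

*A2 and the interior claim.* Set all attention output matrices to zero, and take $(\bar v_r,\bar k_r)=(\hat x_1,\dots,\hat x_{d_v+d_k})$. This map is a submersion at some interior point of $B$.

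*A3.* Again set the attention output matrices to zero. Take $\bar q_r=(\hat x_1,\dots,\hat x_{d_k})$, and obtain $\bar q_s$ by replacing $\hat x_1$ with $\hat x_0$. The entries of $(1,\bar q_r,\bar q_s)$ span a space of dimension $d_k+2$, which rules out affine equivalence.

All three witnesses are available when keys and values are grouped. ∎

**Proof of Corollary 4.2.** Let $(c_0,c)$ be the first row of $C_r$. Both score biases vanish and $\Gamma$ is compact, so the first coordinate of $u'$ in (5) gives
$$e^{\eta_r\cdot k}=c_0+c\cdot v+O(\varepsilon^\beta)$$
for every pair $(k,v)$ produced by head $r$ in a run. These pairs include the image of $(\bar k_r,\bar v_r)$, which contains a fixed open box.

Varying $v$ alone gives $c=O(\varepsilon^\beta)$. Varying $k$ alone gives $\eta_r=O(\varepsilon^\beta)$. By (3) and (5), corresponding scores then differ by a term independent of $j$, plus $O(\varepsilon^\beta)$. This proves the estimate for the attention weights.

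Also $(1,v_r)=C_r^{-1}(1,v'_{\sigma r})+O(\varepsilon^\beta)$, which is the claim about values. Applying a left inverse of the stacked value matrix gives the claim about hidden states. ∎
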